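# A SHORT CONVERGENCE PROOF FOR KOJIMA'S TWO METHODS FOR THE NONLINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

## Abstract

Kojima (1974) gave two simplicial methods for the complementarity problem with a continuous function. He showed that, under a sign condition on a compact set separating the origin from infinity, and on a sufficiently fine refining subdivision, each method generates an infinite bounded sequence whose cluster points are solutions. We prove this for both methods, unchanged, by one short self-contained argument.

## Introduction

Let $f:R^n\to R^n$ be continuous. The complementarity problem (the CP) asks for a point $x$ with

$$x\ge 0,\qquad f(x)\ge 0,\qquad \langle x,f(x)\rangle=0 .$$

Complementary pivoting originated with Lemke and Howson (1964) and Lemke (1965), and Scarf (1967) used it to approximate fixed points. Eaves (1971) proved that the nonlinear CP is solvable under a sign condition on a separating set. Eaves and Saigal (1972) computed fixed points on a subdivision of a half-space that grows finer with the height.

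Kojima (1974) derived two methods from this work. The first adapts the algorithm of Eaves and Saigal. The second extends Lemke's algorithm and subdivides only the variables in which $f$ is nonlinear. His main result consists of Theorems K(6-4), K(9-3) and K(11-2), where the prefix K marks his numbering. Under Condition (4-1) below, and on a sufficiently fine refining subdivision, neither method stops, the iterates are bounded, and their cluster points solve the CP. He treats the two methods separately. For the second he distinguishes five types of basis and three types of terminal ray.

General theories of pivoting paths were developed by Todd (1974), Eaves and Scarf (1976) and Edmonds (2009); see also Végh and von Stengel (2015). The shortest earlier route known to us models each method as a piecewise linear equation and applies the theory of Eaves and Scarf. That theory supplies the path. One must still build the two models, keep each path off the separating set, exclude a terminal ray and pass to the limit.

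The purpose of this paper is to do all of this once, with no such theory. Two observations suffice.

1. Attach Lemke's artificial variable as an extra vertex over the bottom of the subdivision. Then the subdivision has no boundary, and all pivots of both methods obey one rule.
2. Along either path a single continuous gap function is bounded in terms of the oscillation of $f$ on the current simplex. This inequality gives both the confinement of the path and the complementarity of its limits.

The tools themselves are old. The argument with rooms and doors is classical, and our rooms form a join of complexes of the kind used in the abstract theories above. The use of the separating set is due to Eaves and Kojima. Showing that a terminal ray would have to be the initial ray is Lemke's device, which Kojima also uses. The gap function is that of Auslender (1976) on a truncated orthant. As we recall, essentially the same expression occurs in the convergence condition of Fisher and Gould (1974) for a different method. Our contribution is the reduction of both of Kojima's proofs to the two observations.

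Chap. 1 proves three elementary lemmas. Chap. 2 describes the methods and proves the theorem. Chap. 3 treats accuracy and compares the proofs.

## Notations

$E$ is an identity matrix, $e_i$ a unit vector, and $\operatorname{co}$ the convex hull. Fix $\alpha\in\{0,\dots,n\}$ and write $x=(x',x'')$ with $x'\in R^\alpha$. A point $\xi\in R^\alpha\times[0,\infty)$ is written $(\xi',\operatorname{ht}\xi)$, and $\operatorname{ht}\xi$ is its height. For a set $\sigma$ of such points, $\sigma'=\{\xi':\xi\in\sigma\}$. For a row vector $Z$, $Z\succeq0$ means that $Z=0$ or that its first nonzero entry is positive. This defines a total order.

## Chap. 1. Mathematical background

### §1. Lexico inequality systems

Let $Q$ be a nonsingular $N\times N$ matrix, and let each variable $k$ have a column $a(k)\in R^N$. A finite set $S$ of variables is *feasible* if there are rows $Z(k)$ with

$$\sum_{k\in S}a(k)Z(k)=Q,\qquad Z(k)\succeq0\quad(k\in S).\tag{1-1}$$

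Since $Q$ is nonsingular, the columns with $Z(k)\ne0$ span $R^N$. So every solution has at least $N$ nonzero rows, and a feasible set of $N$ variables has exactly one solution. A *nonnegative relation* on $S$ is a nonzero vector $c\ge0$ with $\sum_{k\in S}c(k)a(k)=0$.

(1-2) **Lemma:** A feasible set of $N+1$ variables has exactly one feasible subset of $N$ variables if it has a nonnegative relation, and exactly two otherwise.

*Proof.* The linear relations among the columns are the multiples of one vector $c\neq0$. Hence the solutions of the equation in (1-1) are $Z(k)+c(k)T$, where $Z$ is one solution and $T$ is any row. The sign constraints confine $T$ to a nonempty interval of the total order. This interval has a lower end exactly when some $c(k)>0$, and an upper end exactly when some $c(k)<0$.

At an end, a row with $c(k)\ne0$ vanishes, and such a row vanishes nowhere else in the interval. Two rows never vanish together. So the ends are distinct, and no row with $c(k)=0$ vanishes. Thus the feasible subsets of $N$ variables correspond one-to-one to the ends. Q.E.D.

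### §2. Simplicial subdivisions

Let $\Xi$ be a simplicial subdivision of $R^\alpha\times[0,\infty)$ in which each bounded set meets only finitely many simplices. A simplex is identified with its set of vertices. The *bottom* simplices, whose vertices have height $0$, subdivide $R^\alpha\times\{0\}$. For a given $\varepsilon>0$ we assume the following, which is K(2-3).

(2-1) **Condition:**
(a) $\operatorname{diam}\sigma'<\varepsilon$ for all $\sigma\in\Xi$.
(b) $\operatorname{diam}\sigma_p'\to0$ for every sequence $\sigma_p\in\Xi$ whose least heights tend to $\infty$.

Let $t$ be a new symbol. A *cell* is either an $(\alpha+1)$-simplex of $\Xi$, or a set $\sigma\cup\{t\}$ with $\sigma$ a bottom $\alpha$-simplex.

(2-2) **Lemma:** Let $\tau$ be a cell with one element deleted, and suppose $\tau$ contains a vertex of $\Xi$. Then $\tau$ lies in exactly two cells.

*Proof.* In a locally finite subdivision of a space or half-space, a simplex of codimension one is a face of exactly one full-dimensional simplex on each side to which the region extends. Indeed, near its barycentre the full-dimensional simplices containing it coincide with half-spaces, cover the region and have disjoint interiors.

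If $t\in\tau$, apply this to $\tau-\{t\}$ within the bottom. If $t\notin\tau$, apply it to $\tau$ within $\Xi$. This gives two cells, except when $\tau$ is a bottom simplex, and then $\tau\cup\{t\}$ is the second. Q.E.D.

Choose a bottom simplex $\sigma_0=\{\xi_0,\dots,\xi_\alpha\}$ whose convex hull contains the origin. Let $\lambda_j$ be the barycentric coordinates of the origin, numbered so that $\lambda_0>0$. Put $\Lambda(\xi_0)=(\lambda_0,0)$ and $\Lambda(\xi_j)=(\lambda_j,e_j^T)$ for $j\ge1$, and define

$$Q_0=\sum_{\xi\in\sigma_0}\begin{bmatrix}-\xi'\\1\end{bmatrix}\Lambda(\xi).$$

This is a product of two nonsingular matrices, and its first column is $(0,\dots,0,1)^T$.

(2-3) **Lemma:** The only bottom $\alpha$-simplex $\sigma$ for which the system

$$\sum_{\xi\in\sigma}\begin{bmatrix}-\xi'\\1\end{bmatrix}W(\xi)=Q_0,\qquad W(\xi)\succeq0$$

is solvable is $\sigma_0$.

*Proof.* Multiply on the right by $(1,s,\dots,s^\alpha)^T$ with $s>0$ small. The rows $W(\xi)$ become nonnegative numbers, and the rows $\Lambda(\xi)$ become positive numbers. Dividing by the last coordinate shows that $\operatorname{co}\sigma'$ contains an interior point of $\operatorname{co}\sigma_0'$. Hence $\sigma=\sigma_0$. Q.E.D.

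## Chap. 2. The two methods and their convergence

### §3. The graph of rooms and doors

Fix $d\in R^n$ with $d>0$, and put

$$m(v)=\min\{0,\ v_1/d_1,\dots,v_n/d_n\}\qquad(v\in R^n).$$

Each method has the variable $t$ and a variable $w(\xi)$ for each vertex $\xi$ of $\Xi$, so cells may be regarded as sets of variables. We give the columns $a(k)$ by writing out the real system whose right side is the first column of $Q$.

**Method I.** Take $\alpha=n$ and fix $\rho^*>0$. If $f(\xi')\ge0$, put $u(\xi)=0$. Otherwise put $u(\xi)=\min\{\operatorname{ht}\xi,\rho^*\}\,e_i/d_i$, where $i$ is the least index with $f_i(\xi')/d_i=m(f(\xi'))$. The system is

$$\sum_\xi w(\xi)\,(u(\xi)-\xi')=0,\qquad\sum_\xi w(\xi)=1,\tag{3-1}$$

and $t$ has the zero column. Here $N=n+1$ and $Q=Q_0$. A *room* is a cell. We write $x=\sum_\xi w(\xi)u(\xi)$.

**Method II.** Let $f(x)=h(x')+Ax''+b$, which is always possible with $\alpha=n$. There are further variables $x_i,y_i$ $(i=1,\dots,n)$, and the system is

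$$x'-\sum_\xi w(\xi)\xi'=0,\qquad\sum_\xi w(\xi)=1,\qquad y-\sum_\xi w(\xi)h(\xi')-Ax''-td=b.\tag{3-2}$$

Here $N=\alpha+1+n$ and

$$Q=\begin{bmatrix}Q_0&0\\(b,0)&E\end{bmatrix}.$$

A *room* is a cell together with exactly one of $x_i,y_i$ for each $i$.

In both methods $Q$ is nonsingular and a room has $N+1$ variables. A *door* is a feasible set of $N$ variables contained in a room.

*Every door lies in exactly two rooms.* If it lacks both $x_i$ and $y_i$ in Method II, either may be added. Otherwise Lemma (2-2) applies, because the equation $\sum w(\xi)=1$ forces the door to contain a vertex.

The initial room $S_0$ is $\sigma_0\cup\{t\}$, together with all the $y_i$ in Method II. It is feasible. In Method I use the rows $\Lambda(\xi)$, noting that $u=0$ on the bottom. In Method II pad these rows with zeros and give $t$ a row with a large first entry. The room $S_0$ also has a nonnegative relation, namely $t=1$, with $y=d$ in Method II. By Lemma (1-2) it has exactly one door, $D_1$.

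(3-3) **Algorithm:** For $p=1,2,\dots$, let $S_p$ be the room other than $S_{p-1}$ that contains $D_p$. If $S_p$ has a second door, call it $D_{p+1}$. Otherwise stop.

These are Kojima's Algorithms K(6-1) and K(8-3). The systems are K(5-4) and K(7-2), with $t$ for his $x_0$. His requirements on a basis, namely that it be a simplex in Method I and satisfy K(7-3) or K(7-4) in Method II, say that it lies in a room. So his nodes are our doors, his initial node is $D_1$, and his entering column is the one that completes $D_p$ to $S_p$.

Join each door to the two rooms containing it. In the resulting graph every node has degree at most two, and $S_0$ has degree one. The component of $S_0$ is therefore a simple path, so **no room or door is visited twice**.

A *point* of a room is a nonnegative real solution of (3-1) or (3-2) that vanishes outside the room. The points of a room form a convex set, and $x$ depends linearly on the point. In both methods,

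$$x\ge0,\qquad x'=\sum_\xi w(\xi)\xi',\qquad\sum_\xi w(\xi)=1.\tag{3-4}$$

The first column of the solution of (1-1) on $D_p$ is a point of both $S_{p-1}$ and $S_p$. Its value of $x$ is the iterate $x^p$. In particular $x^1=0$.

### §4. The gap function

The following is Kojima's hypothesis K(5-1).

(4-1) **Condition:** There is a compact set $B\subset R^n_+-\{0\}$ such that
(a) $B$ meets every unbounded closed connected subset of $R^n_+$ that contains $0$;
(b) for each $x\in B$ there is a $z\ge0$ with $\langle z-x,d\rangle<0$ and $\langle z-x,f(x)\rangle<0$.

Define the continuous function

$$g(x)=\langle x,f(x)\rangle-m(f(x))\langle x,d\rangle,$$

and let $|v|=\max_i|v_i|/d_i$. Note that $v\ge m(v)d$ and that $m$ is $1$-Lipschitz for this norm.

(4-2) **Lemma:**
(a) Under Condition (4-1), $g>0$ on $B$.
(b) At every point of every room, $g(x)\le2\delta\langle x,d\rangle$, where
$$\delta=\max\{|f(\xi',x'')-f(x)|:w(\xi)>0\}.$$

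*Proof.* (a) With $z$ as in (4-1-b), and since $m\le0$,

$$\langle x,f(x)\rangle>\langle z,f(x)\rangle\ge m(f(x))\langle z,d\rangle\ge m(f(x))\langle x,d\rangle .$$

(b) Suppose that $u\ge0$, $\langle u,v\rangle\le m(v)\langle u,d\rangle$ and $|v-f(x)|\le\delta$. Then

$$\langle u,f(x)\rangle\le\langle u,v\rangle+\delta\langle u,d\rangle\le\bigl(m(f(x))+2\delta\bigr)\langle u,d\rangle.\tag{4-3}$$

We need this inequality for $u=x$.

In Method I the suppositions hold for $u=u(\xi)$ and $v=f(\xi')$ whenever $w(\xi)>0$. Since (4-3) is linear in $u$, it holds for the average $x$.

In Method II they hold for $u=x$ and $v=\sum_\xi w(\xi)f(\xi',x'')$. Indeed, $y=v+td\ge0$ and $t\ge0$ give $m(v)\ge-t$, while $\langle x,y\rangle=0$ gives $\langle x,v\rangle=-t\langle x,d\rangle$. Q.E.D.

### §5. The convergence of approximate solutions

Under Condition (4-1), put

$$\rho=\max_{x\in B}\langle x,d\rangle,\qquad\eta=\min_{x\in B}\frac{g(x)}{\langle x,d\rangle}>0 .$$

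By continuity of $f$ and compactness of $B$, there is an $\varepsilon>0$ such that

$$|f(z)-f(x)|<\eta/2\qquad\text{whenever }x\in B\text{ and }\|z-x\|<\varepsilon.\tag{5-1}$$

(5-2) **Theorem:** Let $f$ be continuous, let $d>0$, and assume Condition (4-1). Let $\Xi$ satisfy Condition (2-1) for an $\varepsilon$ as in (5-1). In Method I let $\rho^*>\rho$. Then, for each of the two methods,
(a) $x^p\ge0$ and $\langle x^p,d\rangle\le\rho$ for all $p$;
(b) the algorithm never stops;
(c) the cluster points of $\{x^p\}$ form a nonempty compact set of solutions of the CP.

*Proof.* (a) No point of any room has $x\in B$. For otherwise (3-4), (2-1-a) and (5-1) would give $\delta<\eta/2$, while Lemma (4-2) gives $\eta\le2\delta$. Hence the polygonal path $0=x^1,x^2,\dots$ avoids $B$.

Any finite polygonal path in $R^n_+$ that starts at $0$ and avoids $B$ ends at a point with $\langle x,d\rangle\le\rho$. Otherwise we could attach to its end the half-line in direction $d$, which also avoids $B$, and contradict (4-1-a). This proves (a).

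(b) Suppose the algorithm stops in $S_p$. By Lemma (1-2), $S_p$ has a nonnegative relation $c$. Adding positive multiples of $c$ to the point of $D_p$ gives further points of $S_p$. These prolong the path while avoiding $B$, so they satisfy $\langle x,d\rangle\le\rho$ by the argument for (a). Hence $c$ has $x=0$. The row $\sum w(\xi)$ shows that $c$ also has $w=0$.

In Method I only $t$ remains, so $t\in S_p$. In Method II what remains of the relation is $y=td$. So $S_p$ contains $t$ and every $y_i$, and hence no $x_i$.

In both cases $S_p$ is $S_0$ with $\sigma_0$ replaced by a bottom $\alpha$-simplex $\sigma$. The first $\alpha+1$ rows and columns of (1-1) for $S_p$ then form the system of Lemma (2-3). Thus $\sigma=\sigma_0$ and $S_p=S_0$. This is impossible, since no room is visited twice.

(c) By (a) and (b), the set of cluster points is nonempty and compact. Let $x^p\to\hat x$ along a subsequence, and let $\sigma_p$ be the simplex formed by the vertices in $D_p$. The doors are distinct and each simplex belongs to finitely many doors, so each simplex occurs as $\sigma_p$ only finitely often. The sets $\sigma_p'$ stay bounded, by (3-4) and (2-1-a). Local finiteness therefore forces the least height in $\sigma_p$ to tend to $\infty$. By (2-1-b), the vectors

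$$f(\xi',(x^p)''),\qquad\xi\in\sigma_p,\tag{5-3}$$

tend uniformly to $f(\hat x)$. In particular $\delta\to0$, and Lemma (4-2) gives $g(\hat x)\le0$.

For large $p$, some convex combination of the vectors (5-3) is nonnegative.

- In Method I all heights in $\sigma_p$ exceed $\rho^*$. Since $\langle x^p,d\rangle<\rho^*$, some $\xi\in\sigma_p$ has $\langle u(\xi),d\rangle<\rho^*$. By the definition of $u$, this means $f(\xi')\ge0$.
- In Method II, $\sigma_p$ is not a bottom simplex, so $t\notin D_p$. Then $y$ itself is such a combination.

Hence $f(\hat x)\ge0$, and so $0\le\langle\hat x,f(\hat x)\rangle=g(\hat x)\le0$. Q.E.D.

Theorem (5-2) contains K(6-4) and K(11-2). Kojima states the limit assertion for Method II, K(9-3), under weaker hypotheses, and the same argument gives it.

(5-4) **Corollary:** In Method II, drop Condition (4-1), let $\Xi$ satisfy (2-1) for any $\varepsilon>0$, and allow any $d\ge0$ for which $S_0$ is feasible. If the algorithm never stops, every cluster point of $\{x^p\}$ solves the CP.

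Kojima's requirement K(7-1) on $d$ makes $S_0$ feasible.

*Proof.* For Method II, §3 uses $d>0$ only to make $S_0$ feasible. Along a subsequence $x^p\to\hat x$, the argument in (c) shows that $t=0$ eventually and that $y^p\to f(\hat x)$. Pass to the limit in $x^p\ge0$, $y^p\ge0$, $\langle x^p,y^p\rangle=0$. Q.E.D.

## Chap. 3. Concluding discussion

### §6. On the accuracy of the iterates

Under the hypotheses of Theorem (5-2) the whole sequence is bounded, so the heights tend to $\infty$ along the whole sequence. Put $r_p=\operatorname{diam}\sigma_p'$, and let $p$ be large.

In Method I, $f\ge0$ at some point of $\sigma_p'$. If $x_i^p>0$, then $u_i(\xi)>0$ for some $\xi\in\sigma_p$, and there $f_i(\xi')<0$.

In Method II, $y^p\ge0$, and $y_i^p=0$ whenever $x_i^p>0$. Moreover,

$$y^p-f(x^p)=\sum_\xi w(\xi)h(\xi')-h((x^p)'),$$

and the linear Taylor terms on the right cancel by (3-4).

Consequently, for a constant $C$,

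$$f_i(x^p)\ge-Cr_p^{\,k}\ \text{ for all }i,\qquad|f_i(x^p)|\le Cr_p^{\,k}\ \text{ if }x_i^p>0 .$$

Here $k=1$ for Method I when $f$ is $C^1$, and $k=2$ for Method II when $f$ is $C^2$. These are the orders of accuracy in K(6-12) and K(11-7).

### §7. On the length of the proof

The table shows what replaces each part of the original argument. No result of Kojima's paper is assumed, and no fixed point theorem, degree theory or theory of piecewise linear manifolds is used.

| Kojima's proof | Present proof |
|---|---|
| Two graphs, five types of node and the initial degree: K(5-5), K(7-5) to K(7-12), K(8-2) | Every door lies in two rooms, and Lemma (1-2) |
| Three types of terminal ray: K(10-1) to K(10-4) | Part (b) of Theorem (5-2) |
| Semicontinuity of a point-to-set map, two covering arguments and two separate contradictions on $B$: K(5-2), K(5-3), K(6-4-a), K(11-1), K(11-2) | Lemma (4-2) and part (a) |
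| Two limit arguments: K(6-4-b), K(9-3) | Part (c), which reuses Lemma (4-2) |

The proof also makes the required fineness explicit. By (5-1), it suffices that $f$ vary by less than $\eta/2$ within distance $\varepsilon$ of each point of $B$. The same $\varepsilon$ serves both methods and every admissible $\alpha$.
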